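\documentclass{siamart190516}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algpseudocode}
\newsiamremark{remark}{Remark}
\newsiamremark{example}{Example}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\range}{range}
\newcommand{\I}{\mathcal{I}}
\newcommand{\SRR}{\mathsf{SRR}}
\newcommand{\Split}{\mathsf{Split}}

\begin{document}

\title{Provably accurate blackbox compression for monotone analytic radial
kernels with unknown profiles and unknown points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nystr\"om and cross approximation methods compress a kernel matrix from its
entries alone. Existing guarantees of high accuracy at nearly linear cost need
something more, such as the data points, positive semidefiniteness, or
incoherence. We give a guarantee for arbitrary unknown points in a fixed
dimension $d$ and an unknown radial kernel. The kernel is assumed to be a monotone
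function of the distance that is analytic and injective on discs of a fixed
relative radius. For a cluster of $m$ points, a deterministic scheme reads
$O(m\log^{3d-2}(1/\varepsilon))$ entries of the corresponding diagonal block and
selects $O(\log^{5d}(1/\varepsilon))$ rows. These rows reproduce every
well-separated interaction of the cluster with entrywise accuracy $\varepsilon$,
relative to a local bound on the kernel. The scheme pivots on entrywise powers of
sampled columns and recovers neither the points nor the kernel. It leads to a fast
multipole type approximation of the whole $N\times N$ matrix, built from entries
alone in expected time $N\log^{O(d)}(N/\varepsilon)$ for every point
distribution. Arithmetic is assumed exact, but the entries may carry polynomially
small errors. Access beyond the block being compressed is necessary. Even for the
logarithmic kernel in the plane, a method confined to a well-separated $m\times n$
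block needs $\Omega(mn)$ entries to reach a fixed entrywise accuracy in the worst
case.
\end{abstract}

\begin{keywords}
Nystr\"om method, kernel matrix, blackbox low-rank approximation, entrywise power,
progressive pivoting, fast multipole method
\end{keywords}

\begin{AMS}
65F55, 65D05, 68Q25
\end{AMS}

\section{Introduction}\label{sec:intro}

The Nystr\"om method \cite{wil01} and cross approximation \cite{beb00} build a
low-rank approximation from a few rows and columns of a matrix. They ask only for
a routine that returns an entry, which makes them attractive for the off-diagonal
blocks of kernel matrices. The high-accuracy Nystr\"om (HAN) schemes of Xia
\cite{xia23} combine progressive sampling with alternating row and column
pivoting. In tests they approach machine precision with no information about the
kernel or the data points. They are heuristic, and their error analysis is left
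open in \cite{xia23}. This raises a basic question. Can any method with so little
information be guaranteed to reach high accuracy at nearly linear cost on every
data set?

Such guarantees are well established when the points are available. Examples are
the fast multipole method (FMM) \cite{gre87}, its interpolation-based version
\cite{fon09}, hybrid cross approximation \cite{bor05}, and proxy point methods
\cite{ye20}; see also the geometric selection in \cite{cai23}. If the points are
hidden but the kernel is a known monotone function of the distance, one can invert
that function and recover the points by trilateration \cite{pla05}.

Less is known when both are hidden. The analyses of sampling followed by pivoting
in \cite{chi13,cor24} assume incoherence, or a combination of incoherence and
sparsity. The methods in \cite{che22,mus17} apply to positive semidefinite
matrices. Randomly pivoted LU converges for general matrices with decaying
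singular values \cite{div26,gil26}, but its fast implementations use products with
the matrix or a known displacement structure. The method for distance matrices in
\cite{bak18} has a cost polynomial in the reciprocal of the tolerance, and the
assumption-free completion in \cite{kel23} gives up a fraction of the rows and
columns. The work closest in purpose is the geometry-oblivious FMM of Yu, Levitt,
Reiz, and Biros \cite{yu17}. It builds a hierarchical approximation of a positive
definite matrix from entries and is supported by numerical evidence; see also
\cite[Remark 20.6]{mar20}. We know of no earlier worst-case guarantee for an FMM
that is given neither the points nor the kernel.

This paper answers the question for radial kernels in a fixed dimension $d$ whose
profiles are monotone, analytic, and locally injective. The answer depends on which
entries may be read. A method confined to the block being compressed, as the HAN
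schemes are, needs a constant fraction of that block in the worst case
(Proposition~\ref{prop:lower}). If a few rows and columns of a diagonal block may
also be read, a deterministic scheme succeeds for every point set. The number of
rows and columns it uses is polylogarithmic in $1/\varepsilon$ and independent of
the matrix size and coherence (Theorem~\ref{thm:main}). Each column may even have
its own unknown profile. The scheme rests on three strategies.

\begin{enumerate}
\item Pivot on \emph{entrywise powers} of the sampled columns. On a suitable
subset of rows, the squared distance to a sampled point is close to a polynomial in
the corresponding column. The polynomial is unknown, but pivoting needs only a
space that contains it.

\item Find these subsets by \emph{comparing entries} within a column, which
requires only monotonicity.

\item Use the pivots as new samples in a \emph{progressive refinement}. Each round
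either finds a point away from the affine hull of the earlier samples, or there is
no such point. After $d-1$ rounds, some tuple of samples provides approximate
coordinates for the entire cluster.
\end{enumerate}

For a common profile, a separator construction then gives an approximation of the
whole $N\times N$ matrix in expected time $N\log^{O(d)}(N/\varepsilon)$
(Theorem~\ref{thm:fmm}). The error bound holds for every entry and every run. The
cost does not depend on the ratio of the largest to the smallest distance. All
operation counts are for exact arithmetic.

Several ingredients come from earlier work. Reusing pivots as samples is the
refinement idea of \cite{xia23}, and pivoting on polynomial Vandermonde matrices is
the standard way to compute approximate Fekete points \cite{som09}. Entrywise
polynomial lifting \cite{ong17} and unknown monotone transformations \cite{gan15}
have been studied in matrix completion. Our partitions adapt farthest point
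clustering \cite{gon85} and ring separators \cite{aba12,har06}.

Section~\ref{sec:model} describes the model and proves the lower bound.
Section~\ref{sec:powers} studies pivoting on entrywise powers. The scheme and its
analysis are in Section~\ref{sec:scheme}, and the whole matrix is treated in
Section~\ref{sec:fmm}. Section~\ref{sec:examples} checks the assumptions for common
kernels, and Section~\ref{sec:concl} concludes.

\section{The blackbox model and a lower bound}\label{sec:model}

Let $x_1,\ldots,x_N$ be distinct points in $\mathbb{R}^d$. We identify an index
with its point, so that $\diam$ and $\dist$ apply to index sets. The open Euclidean
ball in $\mathbb{C}^d$ with center $x$ and radius $\rho$ is written $B(x,\rho)$.
Fix $R\geq1$. The constants $c$ and $C$, and those in $O(\cdot)$, depend only on
$d$ and $R$. Throughout, $0<\varepsilon\leq1/2$.

\begin{definition}\label{def:radial}
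A real increasing function $g$ on an interval $\mathcal{S}\subset(0,\infty)$ is a
\emph{regular profile} if, for each $s\in\mathcal{S}$, it extends to a holomorphic
injective function on the disc $|\zeta-s|<s/R$. A real matrix $G$ is \emph{radial
with error $\eta\leq1/100$} if there are regular profiles $g_j$ such that
\begin{equation}\label{eq:G}
G_{ij}=g_j(s_{ij}),\qquad \bigl|s_{ij}-|x_i-x_j|\bigr|\leq\eta|x_i-x_j|,\qquad
i\neq j.
\end{equation}
It has a \emph{common profile} if all $g_j$ coincide.
\end{definition}

A decreasing profile is handled by a change of sign. The diagonal of $G$ is never
read. We treat it as $-\infty$ in comparisons and as $0$ in arithmetic.

The matrix $K$ to be approximated is often $\pm G$ itself. We keep the two apart to
allow complex kernels, for which $G=-|K|$, taken entrywise, is the usual choice. We
need only the following form of asymptotic smoothness.

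\begin{definition}\label{def:smooth}
A matrix $K\in\mathbb{C}^{N\times N}$ has \emph{smooth columns with bounds
$M_{ij}$} if, for all $i\neq j$, there is a holomorphic function $f$ on
$B(x_i,|x_i-x_j|/R)$ such that $|f|\leq M_{ij}$ and $f(x_l)=K_{lj}$ for every data
point $x_l$ in that ball.
\end{definition}

An algorithm is given $d$, $R$, and $\varepsilon$ and may read entries of $G$ and
$K$. Upper bounds for $d$ and $R$ suffice. It is not given the points, the
profiles, or the numbers $M_{ij}$.

It is well known that sampling can miss an isolated entry of a general matrix
\cite[Example 4]{cor24}. One might expect a radial kernel on well-separated sets to
exclude this. A reflection shows that it does not.

\begin{proposition}\label{prop:lower}
Let $g$ be continuous and strictly increasing on $(0,\infty)$, and let $D\geq3$.
There is $\delta=\delta(g,D)>0$ with the following property. Suppose a randomized
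algorithm reads at most $mn/4$ entries of the $m\times n$ matrix
$A=(g(|x_i-y_j|))$ and returns $\tilde A$. Then there are distinct points
$x_i\in[0,1]^2$ and $y_j\in[D,D+1]\times[-\frac12,\frac12]$ for which
\[
\Pr\bigl(\|A-\tilde A\|_{\max}\geq\delta\bigr)>1/3.
\]
This holds even if the algorithm knows $g$.
\end{proposition}

\begin{proof}
Let $A^0$ be the matrix for $x_i=(i/m,0)$ and $y_j=(D+j/n,\frac12)$. Given a
position $(a,b)$, move $x_a$ to $(a/m,1)$ and $y_b$ to $(D+b/n,-\frac12)$, and call
the new matrix $A^{ab}$. Every vertical distance between an $x_i$ and a $y_j$ is
still $\frac12$, except that the one for $(a,b)$ is $\frac32$. Hence $A^{ab}$ and
$A^0$ differ in one entry only, and there by at least
\[
2\delta:=\min_{D-1\leq v\leq D+1}
\Bigl(g\bigl(\sqrt{v^2+9/4}\bigr)-g\bigl(\sqrt{v^2+1/4}\bigr)\Bigr)>0.
\]
If $A^0$ is not the required example, the error on $A^0$ is below $\delta$ with
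probability at least $2/3$. Some position $(a,b)$ is read with probability at most
$1/4$ on this input. With probability at least $5/12$, the algorithm is therefore
accurate on $A^0$ and does not read $(a,b)$. For the same random choices it returns
the same matrix on $A^{ab}$, with an error above $\delta$.
\end{proof}

Thus no sampling rule or error estimator that reads a small part of the block, and
nothing else, is reliable for all point sets. Some restriction on the kernel is
also unavoidable, even with access to the whole matrix. For the kernel
$x^{(2)}y^{(2)}|x-y|^2$, where the superscript denotes the second coordinate, place
all but two points on the first axis. The matrix then has just two nonzero entries,
in unknown positions.

\section{Pivoting on entrywise powers of sampled columns}\label{sec:powers}

We first show that $d+1$ columns in general position determine a row skeleton of any
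desired accuracy. As in \cite{xia23}, the pivoting tool is a skinny rank-revealing
(SRR) factorization. We recall the form needed here; see \cite{gor10,gu96}.

\begin{lemma}\label{lem:srr}
Given $F\in\mathbb{R}^{m\times k}$ of rank $r$, one can compute in
$O(mk^2\log(2k))$ operations a set $\I$ of $r$ rows and a matrix $U$ such that
$F=UF_{\I,:}$ and $\|U\|_{\max}\leq2$. If $v\in\mathbb{C}^m$ is within $e$ of the
complex range of $F$ in the maximum norm, then
\begin{equation}\label{eq:srr}
\|v-Uv_\I\|_\infty\leq(1+2r)e,\qquad
\|v\|_\infty\leq2r\|v_\I\|_\infty+(1+2r)e.
\end{equation}
\end{lemma}

\begin{proof}
Elimination with partial pivoting gives a basis $E$ of $\range(F)$ with
$\|E\|_{\max}\leq1$ and a unit triangular submatrix $E_{\I,:}$. Set
$U=EE_{\I,:}^{-1}$. If an entry of $U$ exceeds $2$ in magnitude, the corresponding
row exchange more than doubles $|\det E_{\I,:}|$ and changes $U$ by a rank-one
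update. The determinant is at most $r^{r/2}$ by Hadamard's inequality, so there are
at most $\frac r2\log_2r$ exchanges. The map $v\mapsto v-Uv_\I$ vanishes on
$\range(F)$ and has norm at most $1+2r$, which gives \eqref{eq:srr}.
\end{proof}

We write $[\I,U]\leftarrow\SRR(F)$. Both inequalities in \eqref{eq:srr} apply to
vectors $v$ that the algorithm cannot compute. The next lemma identifies useful
vectors of this kind. Set
\[
\gamma=\frac{1}{64R},
\]
and call a set $Q$ \emph{far} from a disjoint set $Z$ if
$\diam Q\leq\gamma\dist(Q,Z)$.

\begin{lemma}\label{lem:inverse}
Suppose $Q$ is far from the data point $z$ and $\eta\leq2^{-p}\leq\gamma$. There is
a real polynomial $P$ of degree at most $p$ such that
\[
\bigl|P(G_{iz})-|x_i-z|^2\bigr|\leq8\cdot2^{-p}|x_i-z|^2,\qquad i\in Q.
\]
\end{lemma}

\begin{proof}
Write $g=g_z$, $s=\min_{i\in Q}s_{iz}$, and $\rho=s/R$. For $i\in Q$,
\[
0\leq s_{iz}-s\leq\Bigl(\frac{(1+\gamma)^2}{1-\gamma}-1\Bigr)s\leq4\gamma s
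=\frac{\rho}{16}.
\]
We use two theorems of Koebe \cite[Chapter 2]{dur83}. If $\psi$ is holomorphic and
injective on the unit disc with $\psi(0)=0$ and $\psi'(0)=1$, then its image
contains the disc of radius $1/4$ about $0$, and
$|\psi(\zeta)|\leq|\zeta|/(1-|\zeta|)^2$. Apply them to
$\psi(\zeta)=(g(s+\rho\zeta)-g(s))/(\rho g'(s))$, and put $a=\rho|g'(s)|/4$. By the
first, $g^{-1}$ is holomorphic on the disc of radius $a$ about $g(s)$, where
$|g^{-1}|\leq2s$. By the second,
\[
|G_{iz}-g(s)|\leq\tfrac{16}{225}\rho|g'(s)|\leq a/2.
\]
Let $P$ be the Taylor polynomial of degree $p$ of $(g^{-1})^2$ at $g(s)$, with the
coefficients replaced by their real parts. Cauchy's estimates give
$|P(G_{iz})-s_{iz}^2|\leq4s^22^{-p}\leq5\cdot2^{-p}|x_i-z|^2$. Finally,
$|s_{iz}^2-|x_i-z|^2|\leq3\eta|x_i-z|^2$.
\end{proof}

We next pass from distances to coordinates. For a tuple $Z=(z_0,\ldots,z_a)$ of
\emph{landmarks}, the $l$th \emph{height} is the distance from $z_l$ to the affine
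hull of $z_0,\ldots,z_{l-1}$, where $1\leq l\leq a$. Let $H_Z$ be the affine hull of
$Z$, and let $\pi_Z$ be the orthogonal projection onto it.

\begin{lemma}\label{lem:tri}
Suppose $1\leq a\leq d$, $\diam(X\cup Z)\leq1$, and all heights of $Z$ are at least
$w>0$. There are an affine map $\Lambda:\mathbb{R}^{a+1}\to\mathbb{R}^d$ and a
quadratic polynomial $\Theta$ with the following property. If $x\in X$ and
$|u_l-|x-z_l|^2|\leq e\leq w^d$ for $0\leq l\leq a$, then
\[
|\Lambda(u)-\pi_Z(x)|+\bigl|\Theta(u)-\dist(x,H_Z)^2\bigr|\leq Cw^{-d}e.
\]
\end{lemma}

\begin{proof}
Let $V$ have the columns $z_l-z_0$, $1\leq l\leq a$. Its singular values are at most
$\sqrt d$, and their product is the product of the heights. Hence
$\|V^+\|_2\leq Cw^{-d}$. Define
\begin{gather*}
b_l(u)=\tfrac12\bigl(u_0-u_l+|z_l-z_0|^2\bigr),\\
\Lambda(u)=z_0+(V^+)^Tb(u),\qquad \Theta(u)=u_0-|\Lambda(u)-z_0|^2.
\end{gather*}
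For the exact squared distances, $b(u)=V^T(x-z_0)$. Then $\Lambda(u)=\pi_Z(x)$ and
$\Theta(u)=\dist(x,H_Z)^2$. Errors of size $e$ change $\Lambda$ by some
$\nu\leq Cw^{-d}e\leq C$, and they change $\Theta$ by at most $e+\nu(2+\nu)$.
\end{proof}

Approximate coordinates are enough to interpolate every analytic function.

\begin{lemma}\label{lem:taylor}
Let $\rho\geq\diam X$, $\rho>0$, and $q\geq1$. Suppose the points
$\hat x_i\in\mathbb{R}^d$ satisfy $|\hat x_i-x_i|\leq2^{1-q}\rho$ for $i\in X$, and
$\range(F)$ contains $(P(\hat x_i))_{i\in X}$ for every real polynomial $P$ of total
degree at most $q$. Let $[\I,U]\leftarrow\SRR(F)$. If $x\in X$ and $f$ is
holomorphic on $B(x,4\rho)$ with $|f|\leq M$, then
\[
\max_{i\in X}\Bigl|f(x_i)-\sum_{l\in\I}U_{il}f(x_l)\Bigr|\leq(1+2|\I|)\,2^{1-q}M.
\]
\end{lemma}

\begin{proof}
All $x_i$ and $\hat x_i$ lie within distance $2\rho$ of $x$. Apply Cauchy's
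estimates on complex lines. On this smaller ball, $f$ has Lipschitz constant at most
$M/(2\rho)$, and its Taylor polynomial $f_q$ of degree $q$ at $x$ has error at most
$2^{-q}M$. Therefore $|f(x_i)-f_q(\hat x_i)|\leq2^{1-q}M$, and \eqref{eq:srr}
applies.
\end{proof}

These lemmas already give a scheme that stays inside the block, provided that the
sampled points are not too close to a hyperplane.

\begin{proposition}\label{prop:generic}
Let $G$ be radial with error $\eta$, and let $K$ have smooth columns. Suppose $X$ is
far from $Y$, and put $D=\dist(X,Y)$. Let $Z\subset Y$ be a given tuple of $d+1$
points, each within $3D$ of all points of $X$, with heights at least $wD$ for a
given $w\leq1$. If $\eta\leq(\varepsilon w)^C$, one SRR factorization of entrywise
monomials in the columns of $G_{X,Z}$ gives
\[
|\I|=O\Bigl(\log^{2d+2}\frac1{\varepsilon w}\Bigr),\qquad
\bigl|(K_{X,Y}-UK_{\I,Y})_{ij}\bigr|\leq\varepsilon M_{ij}.
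\]
\end{proposition}

\begin{proof}
Scale so that $D=1/6$. Then $\diam(X\cup Z)\leq1$ and $H_Z=\mathbb{R}^d$. Put
$\rho=D/(4R)$ and $p=q+\lceil d\log_2(1/w)+C\rceil$. Lemmas~\ref{lem:inverse}
and~\ref{lem:tri} give points $\hat x_i$ within $2^{1-q}\rho$ of $x_i$ whose
coordinates are fixed polynomials of degree at most $p$ in $(G_{iz})_{z\in Z}$. Let
$F$ consist of all entrywise monomials of total degree at most $pq$ in these
columns. There are at most $(pq+1)^{d+1}$ of them. For the entry $(i,j)$, apply
Lemma~\ref{lem:taylor} with $x=x_i$ and the function from
Definition~\ref{def:smooth}. Taking $q$ to be a large enough multiple of
$\log(1/(\varepsilon w))$ gives the result.
\end{proof}

For instance, suppose the points of $Y$ are displaced independently and uniformly in
balls of radius $\sigma D$. Any $d+1$ preassigned points then have heights at least
$wD$ with probability $1-O(w/\sigma)$, since each proper affine hull lies in a
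hyperplane. Under the stated separation, a tiny perturbation thus removes the
obstruction of Proposition~\ref{prop:lower} at a cost polylogarithmic in $1/\sigma$.

\section{A blackbox scheme for arbitrary point sets}\label{sec:scheme}

We now remove the assumption on the position of the points by taking the landmarks
from the cluster $X$ itself. This causes two difficulties. The cluster is no longer
far from the landmarks, where the kernel may be singular. Also, the landmarks must
span $X$, which may depend on finding a single exceptional point.

\subsection{Partitions from comparisons of entries}

By \eqref{eq:G},
\begin{equation}\label{eq:compare}
G_{ij}\geq G_{lj}\quad\Longrightarrow\quad|x_i-x_j|\geq|x_l-x_j|/1.03.
\end{equation}
In the procedures below, ``nearest to $j$'' and ``farthest from $j$'' are decided by
comparisons in column $j$. For a common profile, entries of different columns can be
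compared with the same factor $1.03$.

\begin{lemma}\label{lem:split}
For $0<\beta<1$, a deterministic procedure $\Split(V,\beta)$ partitions $V$ into at
most $k$ cells of diameter at most $\beta\diam V$, with $O(k|V|)$ entries and
operations. The number $k$ depends only on $d$ and $\beta$. For a common profile,
$k=O(\beta^{-d})$.
\end{lemma}

\begin{proof}
Start with one center, and keep each point assigned to its nearest center. In each
of $T=\lceil(7/\beta)^d\rceil$ rounds, take from every cell the point farthest from
its center and make it a new center. This gives at most $2^T$ cells. For a common
profile, add only the one of these points that is farthest from its center, which
gives at most $T+1$ cells.

Let $\lambda$ be the largest true distance from a point of $V$ to the final set of
centers, and assume $\lambda>0$. Each round starts with some point at distance at
least $\lambda$ from all centers. By two uses of \eqref{eq:compare}, the round adds
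a center at distance at least $\lambda'=\lambda/1.07$ from all earlier centers.
Hence $V$ contains $T+1$ points with mutual distances at least $\lambda'$. Comparing
volumes gives $T+1\leq(3\diam V/\lambda')^d$. Each cell therefore has diameter at
most $2.06\lambda\leq7T^{-1/d}\diam V$.
\end{proof}

An entry does not reveal a distance, but a set can serve as its own unit of length.
Given $W$, choose $w_0\in W$ and let $w_1\in W$ be farthest from $w_0$. For
$i\in W$, call $j$ \emph{$W$-remote from $i$} if
$G_{ji}>\max\{G_{w_0i},G_{w_1i}\}$. Since $|w_0-w_1|\geq\diam W/2.06$, one of these
two points is at distance at least $\diam W/4.12$ from $x_i$. Thus
\eqref{eq:compare} gives
\begin{equation}\label{eq:remote}
\begin{cases}
|x_i-x_j|\geq\frac15\diam W, & \text{if $j$ is $W$-remote from $i$},\\
|x_i-x_j|\leq2\diam W, & \text{otherwise}.
\end{cases}
\end{equation}

\begin{lemma}\label{lem:partition}
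Let $Z\subset X$ with $1\leq|Z|\leq d+1$, and let $p\geq1$. With $O(p|X|)$ entries
of $G_{X,X}$ and as many operations, one can find a partition $\mathcal{P}(Z)$ of
$X$ into $O(p)$ pieces. Each piece is far from $Z$ or has diameter at most
$2^{-p}\diam X$.
\end{lemma}

\begin{proof}
Assign each point to its nearest landmark. Let $V_0$ be the set assigned to
$z\in Z$. For $l=0,\ldots,p-1$, run $\Split(V_l,1/8)$. In each resulting cell $W$,
let $W'$ consist of the points from which $z$ is $W$-remote. By \eqref{eq:compare}
and \eqref{eq:remote}, $\dist(W',Z)\geq\diam W/6$. The cells of
$\Split(W',\gamma/6)$ are therefore far from $Z$, and we add them to the partition.

Let $V_{l+1}$ consist of the remaining points of $V_l$. They are within
$\diam V_l/4$ of $z$, so $\diam V_{l+1}\leq\diam V_l/2$. Add $V_p$ as the last piece
for $z$. Each step produces $O(1)$ pieces and costs $O(|X|)$.
\end{proof}

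\subsection{Progressive refinement of the landmarks}

For a tuple $Z$ we form two matrices with rows indexed by $X$. In the following,
products and powers are entrywise, $\mathbf{1}_Q$ is the indicator vector of $Q$,
and $Q$ runs through $\mathcal{P}(Z)$:
\begin{align}
F_2(Z)&=\Bigl[\,\mathbf{1}_Q\,G_{X,z}^{\,a}\,G_{X,z'}^{\,b}\ :\ z,z'\in Z,\
0\leq a,b\leq p\,\Bigr],\label{eq:F2}\\
F_*(Z)&=\Bigl[\,\mathbf{1}_Q\prod_{z\in Z}G_{X,z}^{\,a_z}\ :\ a_z\geq0,\
\sum_{z\in Z}a_z\leq pq\,\Bigr].\label{eq:Fstar}
\end{align}
They have $O(p^3)$ and $O(p(pq)^{d+1})$ columns, respectively.

The range of $F_2(Z)$ nearly contains the vector of squared distances to $H_Z$. By
\eqref{eq:srr}, one of its pivot rows is then a useful next landmark. We cannot tell
which one, so we try them all. This is affordable because the number of pivots is
$O(p^3)$ in every dimension and only $d-1$ rounds are needed.
Algorithm~\ref{alg:main} gives the details. The integer $q_0=q_0(d,R)$ is a
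sufficiently large constant.

\begin{algorithm}[!h]
\caption{Blackbox skeleton of a cluster $X$ with $|X|\geq2$}\label{alg:main}
\begin{algorithmic}[1]
\Procedure{\sf Skeleton}{$G_{X,X}$, $\varepsilon$}
\State $q\leftarrow\max\{q_0,\lceil2\log_2(1/\varepsilon)\rceil\}$,\quad
$p\leftarrow(2d+4)q$
\State Choose $z_0\in X$, and let $z_1\in X$ be farthest from $z_0$
\State $\mathcal{Z}_1\leftarrow\{(z_0,z_1)\}$
\For{$a=1,\ldots,d-1$}
\State $\mathcal{Z}_{a+1}\leftarrow\varnothing$
\For{$Z\in\mathcal{Z}_a$}
\State $[\I,U]\leftarrow\SRR(F_2(Z))$\Comment{Pivoting on entrywise powers}
\State Add $(Z,i)$ to $\mathcal{Z}_{a+1}$ for each $i\in\I\setminus Z$
\Comment{Pivots become landmarks}
\EndFor
\EndFor
\State $F\leftarrow[\,F_*(Z):Z\in\mathcal{Z}_1\cup\cdots\cup\mathcal{Z}_d\,]$
\State Return $[\I,U]\leftarrow\SRR(F)$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
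Let $X$ be any set of $m\geq2$ distinct points in $\mathbb{R}^d$, and let $G_{X,X}$
be radial with error $\eta\leq c\varepsilon^{4d+8}$. Put $L=\log(2/\varepsilon)$.
Algorithm~\ref{alg:main} reads $O(mL^{3d-2})$ entries of $G_{X,X}$ and performs
$O(mL^{10d+1})$ exact arithmetic operations and comparisons. It returns $\I\subset X$
and $U$ with $|\I|=O(L^{5d})$ and $\|U\|_{\max}\leq2$. For every $x\in X$ and every
holomorphic function $f$ on $B(x,4\diam X)$ with $|f|\leq M$,
\begin{equation}\label{eq:main}
\max_{i\in X}\Bigl|f(x_i)-\sum_{l\in\I}U_{il}f(x_l)\Bigr|\leq\varepsilon M.
\end{equation}
\end{theorem}

\begin{proof}
We first count the cost. Each tuple has $O(p^3)$ extensions, so there are
$O(p^{3d-3})$ tuples. Each needs $O(pm)$ entries by Lemma~\ref{lem:partition}. The
number of columns of $F$ is
\[
O\bigl(p^{3d-3}\cdot p\cdot(pq)^{d+1}\bigr)=O(q^{5d}),
\]
and the last SRR factorization dominates the operation count.

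For the accuracy, scale the points so that $\diam X=1$. This changes neither the
regularity of the profiles nor the run of the algorithm. Set
\[
\tau=2^{-q},\qquad w=\tau^2,\qquad e=8\cdot2^{-p}=8\tau^{2d+4}.
\]
For large $q_0$ and small $c$, we have $\eta\leq2^{-p}\leq\gamma$. Let $Z$ be any of
the tuples, $z\in Z$, and $Q\in\mathcal{P}(Z)$. There is a polynomial $P_{Q,z}$ of
degree at most $p$ such that
\begin{equation}\label{eq:u}
u_{iz}:=P_{Q,z}(G_{iz})\quad\text{satisfies}\quad
\bigl|u_{iz}-|x_i-z|^2\bigr|\leq e,\qquad i\in Q.
\end{equation}
If $Q$ is far from $Z$, this is Lemma~\ref{lem:inverse}. Otherwise
$\diam Q\leq2^{-p}$, and a constant polynomial suffices. Write
$u_i=(u_{iz})_{z\in Z}$.

Call $Z$ \emph{good} if its heights are at least $w$. Call it \emph{complete} if it
is good and all of $X$ lies within distance $\tau$ of $H_Z$. For a good tuple,
Lemma~\ref{lem:tri} and \eqref{eq:u} give
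\begin{equation}\label{eq:coords}
|\Lambda(u_i)-\pi_Z(x_i)|+\bigl|\Theta(u_i)-\dist(x_i,H_Z)^2\bigr|\leq C\tau^4,
\qquad i\in X.
\end{equation}

We claim that the algorithm generates a complete tuple. The initial pair is good,
since $|z_1-z_0|\geq1/2.06\geq w$. Suppose $Z\in\mathcal{Z}_a$ is good but not
complete. Then $H_Z\neq\mathbb{R}^d$, so $a<d$. The vector
$v=(\dist(x_i,H_Z)^2)_{i\in X}$ has $\|v\|_\infty>\tau^2$. Because $\Theta$ is
quadratic, $(\Theta(u_i))_{i\in X}$ lies in the range of the matrix \eqref{eq:F2}.
Let $\I$ be the pivot set of that matrix and $r=|\I|=O(q^3)$. By \eqref{eq:srr} and
\eqref{eq:coords},
\[
\|v_\I\|_\infty\geq\frac{\tau^2-C(1+2r)\tau^4}{2r}\geq\tau^4=w^2,
\]
where the second inequality holds for large $q_0$. Some $i\in\I$ is thus at distance
at least $w$ from $H_Z$, and $(Z,i)\in\mathcal{Z}_{a+1}$ is good. A good tuple in
$\mathcal{Z}_d$ is complete, so the claim follows.

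Fix a complete tuple $Z$ and put $\hat x_i=\Lambda(u_i)$. By \eqref{eq:coords},
$|\hat x_i-x_i|\leq\tau+C\tau^4\leq2^{1-q}$. On each piece of $\mathcal{P}(Z)$, the
coordinates of $\hat x_i$ are polynomials of degree at most $p$ in
$(G_{iz})_{z\in Z}$. Every polynomial of degree at most $q$ in $\hat x_i$ therefore
gives a vector in the range of \eqref{eq:Fstar}, and hence in $\range(F)$.
Lemma~\ref{lem:taylor} with $\rho=1$ bounds the left side of \eqref{eq:main} by
$Cq^{5d}2^{-q}M$. For large $q_0$ this is at most $2^{-q/2}M\leq\varepsilon M$.
\end{proof}

The polynomials $P_{Q,z}$, the points $\hat x_i$, and the identity of the complete
tuple appear only in the proof. The algorithm computes none of them. Like a proxy
point or Chebyshev basis, its output serves the whole far field of $X$ at once.

\begin{corollary}\label{cor:block}
Under the assumptions of Theorem~\ref{thm:main}, let $K$ have smooth columns and let
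$Y$ be any set of $n$ points with $\dist(X,Y)\geq4R\diam X$. Then
$\tilde A=UK_{\I,Y}$ is obtained from $O((m+n)L^{5d})$ entries and approximates
$A=K_{X,Y}$ with
\[
|A_{ij}-\tilde A_{ij}|\leq\varepsilon M_{ij},\qquad i\in X,\ j\in Y.
\]
For every $k$, the rank-$k$ truncated SVD $\tilde A_k$ of $\tilde A$ satisfies
\[
\|A-\tilde A_k\|_2\leq\sigma_{k+1}(A)+2\varepsilon\sqrt{mn}
\max_{i\in X,\,j\in Y}M_{ij}.
\]
\end{corollary}

\begin{proof}
Apply \eqref{eq:main} with $x=x_i$ and the function from
Definition~\ref{def:smooth}. The second bound follows from
$\sigma_{k+1}(\tilde A)\leq\sigma_{k+1}(A)+\|A-\tilde A\|_2$.
\end{proof}

The truncation costs $O((m+n)|\I|^2)$ operations, so the large intermediate rank
need not appear in the final approximation. Any smaller fixed separation ratio is
handled by first applying Lemma~\ref{lem:split} to $X$.

\begin{remark}
Errors in the entries of $K_{\I,Y}$ are amplified by at most $2|\I|$. Together with
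the bound on $\eta$, this shows that the scheme does not rely on infinitely precise
entries. The matrices \eqref{eq:F2} and \eqref{eq:Fstar} can be very ill
conditioned, however, and we make no claim about their factorization in a fixed
working precision.
\end{remark}

\section{Blackbox compression of the whole matrix}\label{sec:fmm}

It remains to find the well-separated blocks. A tree based on halving diameters can
have depth proportional to $N$. We therefore split by the number of points and allow
a thin overlap. In this section $G$ has a common profile.

\begin{lemma}\label{lem:separator}
There is $\alpha=\alpha(d)\in(0,1/4]$ with the following property. Let $t$ be an
integer with $t\geq\max\{8,1/\alpha\}$, let $S$ have $s>t$ points, and suppose
$\eta\leq1/(14t)$. With an expected $O(st^{d+1}+s\log s)$ entries and operations,
one can find a partition $S=S_1\cup S_0\cup S_2$ with
\[
|S_1|\geq\alpha s,\qquad|S_0|\leq2s/t,\qquad|S_2|\geq s/4,
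\]
and a partition of $S_1$ into $O(t^d)$ pieces $Q$ with
$\dist(Q,S_2)\geq4R\diam Q$.
\end{lemma}

\begin{proof}
Put $a=\lceil\alpha s\rceil\geq2$ and $b=\lceil s/t\rceil\leq2s/t$. Choose $z\in S$
uniformly at random and sort $S$ by increasing $G_{iz}$. Let $V_l$ consist of the
first $a+lb$ points. For each $l\geq0$ with $a+lb\leq s/2$, make the following
trial.

Set $S_1=V_l$ and run $\Split(S_1,1/(25t))$. Divide each resulting cell $W$ into
pieces $Q$ by $\Split(W,1/(25R))$, and choose one representative in each piece. Let
$S_2$ consist of the points outside $S_1$ that, for every $W$, are $W$-remote from
all representatives in $W$. Let $S_0$ be the rest. By \eqref{eq:remote},
\[
\dist(Q,S_2)\geq\tfrac15\diam W-\diam Q\geq4R\diam Q.
\]
Accept the trial if $|S_0|\leq b$. In that case all the stated bounds hold. If no
trial is accepted, draw a new $z$. There are at most $t$ trials for each $z$, and
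each costs $O(st^d)$. It suffices to show that a draw succeeds with probability at
least $\alpha$.

Among the closed balls that are centered at a point of $S$ and contain at least $a$
points of $S$, take one with the smallest radius $\rho_*>0$. With probability at
least $\alpha$, the point $z$ lies in this ball. Assume that it does, and put
$\rho_l=\max_{i\in V_l}s_{iz}$, with $s_{zz}=0$. Then $\rho_0\leq2.02\rho_*$, so the
set $\{i\in S:s_{iz}\leq2\rho_0\}$ has diameter at most $9\rho_*$. It can be covered
by $C_d\geq2$ sets of diameter less than $\rho_*$, where $C_d$ depends only on $d$.
Each of them has at most $a-1\leq\alpha s$ points. With $\alpha=1/(2C_d)$, the set
has at most $s/2$ points.

It follows that $\rho_l$ exceeds $2\rho_0$ within $t$ steps. Hence there is an $l$
with
\[
\rho_l\leq2\rho_0,\qquad|V_l|\leq s/2,\qquad\rho_{l+1}\geq\rho_l+\rho_0/t.
\]
By \eqref{eq:G} and the triangle inequality,
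\[
\dist(V_l,S\setminus V_{l+1})\geq\frac{\rho_l+\rho_0/t}{1+\eta}
-\frac{\rho_l}{1-\eta}\geq\frac{\rho_0}{t}-7\eta\rho_0\geq\frac{\rho_0}{2t}.
\]
On the other hand, $\diam V_l\leq5\rho_0$, so every cell $W$ of this trial has
$2\diam W\leq2\rho_0/(5t)$. By \eqref{eq:remote}, all points outside $V_{l+1}$
belong to $S_2$. The trial is accepted.
\end{proof}

\begin{theorem}\label{thm:fmm}
Let $x_1,\ldots,x_N$ be any distinct points in $\mathbb{R}^d$, and put
$L=\log(N/\varepsilon)$. Suppose $G$ is radial with a common profile and error
$\eta\leq(\varepsilon/N)^C$, and both $K$ and $K^T$ have smooth columns with bounds
$M_{ij}=M_{ji}$. A randomized algorithm with access only to entries of $G$ and $K$
constructs $\tilde K$ such that, in every run, $\tilde K_{ii}=K_{ii}$ and
\[
|K_{ij}-\tilde K_{ij}|\leq\varepsilon M_{ij},\qquad i\neq j.
\]
In expectation it reads $O(NL^{6d+1})$ entries and performs $O(NL^{10d+2})$ exact
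operations. The matrix $\tilde K$ is a signed sum of low-rank blocks and small dense
blocks. Its storage and the cost of multiplying it by a vector are $O(NL^{6d+1})$.
\end{theorem}

\begin{proof}
Set $t=8+\lceil\alpha^{-1}(1+\log N)\rceil$. Write $K[S,S']$ for the submatrix
$K_{S,S'}$ padded with zeros to size $N\times N$, and $K[S]$ for $K[S,S]$. Start
with the set of all points. If $|S|\leq t$, read $K[S]$ directly. Otherwise apply
Lemma~\ref{lem:separator} and use the identity
\[
K[S]=K[S_1\cup S_0]+K[S_0\cup S_2]-K[S_0]+\sum_Q\bigl(K[Q,S_2]+K[S_2,Q]\bigr).
\]
Treat the first three terms recursively. For each $Q$, run
Algorithm~\ref{alg:main} with a tolerance $\varepsilon'$ and apply
Corollary~\ref{cor:block} to $K$ and to $K^T$. If $Q$ is a single point, read its
two blocks directly.

Each subproblem has at most $(1-\alpha)|S|$ points, so the recursion has at most $t$
levels. The three subproblems have total size $|S|+2|S_0|\leq(1+4/t)|S|$. The sizes
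on any level thus add up to at most $(1+4/t)^tN\leq55N$, and the sizes of all
subproblems add up to at most $55Nt$. In particular, there are at most $55Nt$
nonempty subproblems. A position $(i,j)$ lies in at most one approximated block of
each, and a diagonal position lies in none. The choice
$\varepsilon'=\varepsilon/(55Nt)$ gives the error bound. For large $C$, the
assumption on $\eta$ meets the requirements of Theorem~\ref{thm:main} and
Lemma~\ref{lem:separator}.

Both $t$ and $\log(1/\varepsilon')$ are $O(L)$. A subproblem of size $s$ reads
$O(st^dL^{5d})$ entries in expectation and stores $O(st^dL^{5d})$ numbers. It
performs an expected $O(sL^{10d+1})$ operations. Summing over the subproblems
completes the proof.
\end{proof}

\section{Examples}\label{sec:examples}

We check the two definitions for some common kernels. Both remain valid when $R$ is
increased. Suppose $\phi$ is holomorphic and bounded by $M$ on the disc
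$|\zeta-s|<s/R$, where $s=|x_i-x_j|$. For $x\in B(x_i,s/(3R))$, the number
$(x-x_j)^T(x-x_j)$ differs from $s^2$ by less than $s^2/R$, so its principal square
root lies in that disc. Hence the kernel $\phi(|x-y|)$ satisfies
Definition~\ref{def:smooth} with $3R$ in place of $R$ and $M_{ij}=M$.

\begin{example}
Up to sign, the profiles $\log s$, $\sqrt{s+1}$, and $(s^2+1)^{-1/2}$ are regular on
$(0,\infty)$, since they are injective on the right half plane. So is $s^a$ for
$a\neq0$, with $R=\max\{2,|a|\}$. For the kernels $|x-y|^a$ one can take
$M_{ij}=O(|K_{ij}|)$. Theorem~\ref{thm:fmm} then gives a small relative error in
every entry, for every distribution of the points.
\end{example}

\begin{example}
The exponential is injective on the strip $|\operatorname{Im}\zeta|<\pi$. On
$(0,D]$, the profiles $-e^{-s}$ and $-e^{-as^2}$ with $a>0$ are therefore regular
with $R=\max\{1,D\}$ and $R=\max\{1,2aD^2\}$, respectively. The constants in our
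bounds then depend on the ratio of the domain size to the bandwidth.
\end{example}

\begin{example}
The kernels $1/(x-y)$ and $1/(x-y)^2$ on $\mathbb{C}=\mathbb{R}^2$ are not radial.
However, $G=-|K|$ is radial, and $K$ and $K^T$ have smooth columns with $R=2$ and
$M_{ij}=O(|K_{ij}|)$. The same choice of $G$ covers the Helmholtz kernel
$e^{\mathrm{i}k|x-y|}/|x-y|$ with real $k$, when $|k|$ times the diameter of the
domain is bounded.
\end{example}

\begin{example}
Corollary~\ref{cor:block} allows a different profile in each column. It covers the
nonsymmetric matrices $K_{ij}=b_j/|x_i-x_j|$ with arbitrary unknown weights $b_j>0$.
It also covers Gaussian kernels on a bounded domain with unknown bandwidths that vary
by column and are bounded below.
\end{example}

These examples include eight of the nine kernels in the first test of \cite{xia23}.
The exception is $\tan(x\cdot y+1)$.

\section{Conclusions}\label{sec:concl}

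For regular radial profiles in a fixed dimension, high accuracy at nearly linear
cost can be guaranteed without knowing the kernel or the points, and without any
assumption on how the points are distributed. Sampling confined to an off-diagonal
block cannot give such a guarantee. A few rows and columns of a diagonal block
suffice, once the pivoting is applied to entrywise powers of the columns and the
pivots are reused as landmarks. With a common profile, the same scheme compresses
the whole matrix.

The results concern entry and operation counts in exact arithmetic, and no numerical
tests are reported. The constants are large, and the exponent $5d$ is above the
exponent $d$ of interpolation with known coordinates. It remains open to close this
gap and to give an implementation that is stable in floating point arithmetic. We
also do not know whether the results extend to unknown scalings of both the rows and
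the columns, or to distances on an unknown analytic manifold.

\begin{thebibliography}{99}

\bibitem{aba12} M.~A. Abam and S.~Har-Peled, \emph{New constructions of SSPDs and
their applications}, Comput. Geom., 45 (2012).

\bibitem{bak18} A.~Bakshi and D.~P. Woodruff, \emph{Sublinear time low-rank
approximation of distance matrices}, NeurIPS, 2018.

\bibitem{beb00} M.~Bebendorf, \emph{Approximation of boundary element matrices},
Numer. Math., 86 (2000).

\bibitem{bor05} S.~B\"orm and L.~Grasedyck, \emph{Hybrid cross approximation of
integral operators}, Numer. Math., 101 (2005).

\bibitem{cai23} D.~Cai, E.~Chow, and Y.~Xi, \emph{Data-driven linear complexity
low-rank approximation of general kernel matrices: A geometric approach},
arXiv:2212.12674.

\bibitem{che22} Y.~Chen, E.~N. Epperly, J.~A. Tropp, and R.~J. Webber,
\emph{Randomly pivoted Cholesky: Practical approximation of a kernel matrix with few
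entry evaluations}, arXiv:2207.06503.

\bibitem{chi13} J.~Chiu and L.~Demanet, \emph{Sublinear randomized algorithms for
skeleton decompositions}, SIAM J. Matrix Anal. Appl., 34 (2013).

\bibitem{cor24} A.~Cortinovis and L.~Ying, \emph{A sublinear-time randomized
algorithm for column and row subset selection based on strong rank-revealing QR
factorizations}, arXiv:2402.13975.

\bibitem{div26} R.~Divan and M.~A. Gilles, \emph{Convergence rates of randomly
pivoted methods for low-rank approximation}, arXiv:2609.06287.

\bibitem{dur83} P.~L. Duren, \emph{Univalent Functions}, Springer, 1983.

\bibitem{fon09} W.~Fong and E.~Darve, \emph{The black-box fast multipole method},
J. Comput. Phys., 228 (2009).

\bibitem{gan15} R.~Ganti, L.~Balzano, and R.~Willett, \emph{Matrix completion under
monotonic single index models}, NeurIPS, 2015.

\bibitem{gil26} M.~A. Gilles and H.~Wilber, \emph{Low-rank approximation by randomly
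pivoted LU}, arXiv:2601.22344.

\bibitem{gon85} T.~F. Gonzalez, \emph{Clustering to minimize the maximum
intercluster distance}, Theoret. Comput. Sci., 38 (1985).

\bibitem{gor10} S.~A. Goreinov, I.~V. Oseledets, D.~V. Savostyanov,
E.~E. Tyrtyshnikov, and N.~L. Zamarashkin, \emph{How to find a good submatrix}, in
Matrix Methods: Theory, Algorithms and Applications, World Scientific, 2010.

\bibitem{gre87} L.~Greengard and V.~Rokhlin, \emph{A fast algorithm for particle
simulations}, J. Comput. Phys., 73 (1987).

\bibitem{gu96} M.~Gu and S.~C. Eisenstat, \emph{Efficient algorithms for computing a
strong rank-revealing QR factorization}, SIAM J. Sci. Comput., 17 (1996).

\bibitem{har06} S.~Har-Peled and M.~Mendel, \emph{Fast construction of nets in
low-dimensional metrics and their applications}, SIAM J. Comput., 35 (2006).

\bibitem{kel23} J.~A. Kelner, J.~Li, A.~Liu, A.~Sidford, and K.~Tian, \emph{Matrix
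completion in almost-verification time}, arXiv:2308.03661.

\bibitem{mar20} P.-G. Martinsson and J.~A. Tropp, \emph{Randomized numerical linear
algebra: Foundations and algorithms}, arXiv:2002.01387.

\bibitem{mus17} C.~Musco and D.~P. Woodruff, \emph{Sublinear time low-rank
approximation of positive semidefinite matrices}, FOCS, 2017.

\bibitem{ong17} G.~Ongie, R.~Willett, R.~D. Nowak, and L.~Balzano, \emph{Algebraic
variety models for high-rank matrix completion}, ICML, 2017.

\bibitem{pla05} J.~C. Platt, \emph{FastMap, MetricMap, and Landmark MDS are all
Nystr\"om algorithms}, AISTATS, 2005.

\bibitem{som09} A.~Sommariva and M.~Vianello, \emph{Computing approximate Fekete
points by QR factorizations of Vandermonde matrices}, Comput. Math. Appl., 57
(2009).

\bibitem{wil01} C.~K.~I. Williams and M.~Seeger, \emph{Using the Nystr\"om method to
speed up kernel machines}, Adv. Neural Inf. Process. Syst., 13 (2001).

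\bibitem{xia23} J.~Xia, \emph{Making the Nystr\"om method highly accurate for
low-rank approximations}, arXiv:2307.05785.

\bibitem{ye20} X.~Ye, J.~Xia, and L.~Ying, \emph{Analytical low-rank compression via
proxy point selection}, arXiv:1903.08821.

\bibitem{yu17} C.~D. Yu, J.~Levitt, S.~Reiz, and G.~Biros, \emph{Geometry-oblivious
FMM for compressing dense SPD matrices}, arXiv:1707.00164.

\end{thebibliography}
\end{document}
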